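\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\Kd}{K_{\mathrm d}}
\newcommand{\Kb}{K_{\mathrm b}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Short Stability Proofs for Gradient-Based Formations
of Two and Three Planar Robots with Heterogeneous Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Jayawardhana and Garcia de Marina analyzed planar teams of two and
three single-integrator robots in which one end of each link runs the
distance-based gradient law and the other end runs the bearing-only law.
We give simpler proofs of their stability results. The main one says that
a non-collinear desired triangle is locally asymptotically stable,
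whichever law the central robot runs. We obtain both cases, with
exponential convergence, from one eigenvector argument that needs no
coordinates and no determinant. The analysis of the undesired moving
formations reduces to $2\times2$ matrices. For two robots, the desired
link attracts exactly those initial states whose bearing is not opposite
to the desired one. Two statements of the original preprint are incorrect
as printed: the exceptional set for two robots, and the angle bound for an
attractive moving triangle. We prove both in corrected, sharp form.
\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{G}{radient} laws steer a team of robots to a prescribed
shape by reducing errors in distances \cite{Krick} or in bearings
\cite{Tron,ZLD}. If both ends of every link use the same law, the whole
team descends a common potential. This structure is lost when one end
controls the distance and the other controls the bearing.

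Chan, Jayawardhana and Garcia de Marina \cite{CJG} studied three such
teams: one distance robot with one bearing robot (\textbf{1D1B}), one
distance robot linked to two bearing robots (\textbf{1D2B}), and one
bearing robot linked to two distance robots (\textbf{1B2D}). Their main
result for three robots is the local asymptotic stability of a
non-collinear desired shape \cite[Theorems 2 and 3]{CJG}. They also treat
almost global convergence for two robots \cite[Theorem 1]{CJG}, and
distorted formations that move at constant velocity. These can be
attractive in the (\textbf{1D2B}) setup \cite[Lemma 3]{CJG} and are
unstable in the (\textbf{1B2D}) setup \cite[Theorem 4]{CJG}. The three
robot analysis relies on the characteristic polynomials of five explicit
$4\times4$ Jacobians and on Cardano's formula. A journal version devoted
to three robots appeared as \cite{CJGj}, and \cite{Chen} gives gain
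conditions for adding further robots. Our comparisons and corrections
concern the preprint \cite{CJG}; we have not checked them against the text
of \cite{CJGj}.

In this work, we deduce the main result from one observation. To first
order at the desired shape, the two ends of a link act in perpendicular
directions. Each outer robot therefore moves in a direction to which the
central robot does not respond, and the velocity of the central robot
obeys a closed, stable linear equation. Lemma~\ref{lem:key} turns this
into a proof of a few lines that covers both setups and the flipped
equilibrium of (\textbf{1B2D}). Theorems~\ref{thm:1D2B}
and~\ref{thm:1B2D} then follow by linearization.

We also reprove the other stability results of \cite{CJG}. Two robots are
handled by scalar equations, which also exclude collisions along the
convergent trajectories. Each of the two Jacobians at moving three robot
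formations is reduced to a $2\times2$ matrix. Cardano's formula is not
needed. As in \cite{CJG}, the Routh--Hurwitz test is used once, in
Lemma~\ref{lem:moving}. Our Theorems 1--4 and Lemma 3 carry the same
numbers as their counterparts in \cite{CJG}. Theorem 1 and Lemma 3 of
\cite{CJG} are false as printed, and Remarks~\ref{rem:ray}
and~\ref{rem:factor} show that our changes to them are necessary.

Several ingredients are known. Orthogonal projections are a basic tool of
bearing rigidity \cite{ZZ}, and sums of rank-one projections are used for
heterogeneous formations in \cite{Chen}. An eigenvalue problem on a star
is reduced to its center in \cite{GdM}, for displacement-based control.
The passage from convergence of links to convergence of positions is
standard; see \cite{Theran}. The quantity $\rho$ in
Section~\ref{sec:1D1B} is the classical first integral of pure pursuit at
equal speeds; see \cite{Nahin} for that problem. The lists of equilibrium
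and moving configurations are due to \cite{CJG} and are rederived here.

Section~\ref{sec:prel} sets up the model. Sections~\ref{sec:1D1B},
\ref{sec:1D2B} and~\ref{sec:1B2D} treat the three setups in turn.
Section~\ref{sec:num} gives an example and Section~\ref{sec:concl}
concludes. The Appendix covers the remaining moving triangles.

\paragraph*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $I$ for an identity
matrix, and $g^\perp$ for the counter-clockwise quarter turn of
$g\in\mathbb R^2$. A matrix is Hurwitz if all its eigenvalues have
negative real part.

\section{PRELIMINARIES}\label{sec:prel}

\subsection{Links and gradient-based control laws}

Robot \texttt{Ri} has position $p_i\in\mathbb R^2$. The central robot
\texttt{R1} is linked to each other robot \texttt{Rj}, and there are no
further links. Put
\[
z_j=p_j-p_1,\qquad d_j=\norm{z_j},\qquad g_j=z_j/d_j .
\]
The model is defined while all $d_j>0$. Fix desired distances
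$d_j^\star>0$, desired unit bearings $g_j^\star$, and gains $\Kd,\Kb>0$.
With $e_j=d_j^2-(d_j^\star)^2$, the distance and bearing control terms of
link $j$ are
\[
F_j=\Kd e_jz_j,\qquad G_j=\Kb(g_j-g_j^\star).
\]
Let $P_j=g_jg_j^\top$ and $Q_j=I-P_j$ be the orthogonal projections onto
the direction of the link and onto its normal. The derivatives with
respect to $z_j$ are
\begin{equation}\label{eq:der}
F_j'=\Kd e_jI+y_jP_j,\qquad G_j'=x_jQ_j,
\end{equation}
where $x_j=\Kb/d_j>0$ and $y_j=2\Kd d_j^2>0$.

\subsection{A cubic equation}

We have $F_j=h_j(d_j)g_j$, where $h_j(d)=\Kd\,(d^2-(d_j^\star)^2)\,d$.
The next lemma is used only for moving formations.

\begin{lemma}\label{lem:cubic}
Let $\kappa>0$ and
$\widehat d_\kappa=\sqrt3\,\bigl(\kappa\Kb/(2\Kd)\bigr)^{1/3}$. The
equation $h_j(d)=-\kappa\Kb$ has two, one or no positive roots according
as $d_j^\star$ is greater than, equal to or less than $\widehat d_\kappa$.
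If there are two, $h_j'$ is negative at the smaller and positive at the
larger. If there is one, $h_j'$ vanishes there.
\end{lemma}

\begin{IEEEproof}
The derivative $h_j'(d)=\Kd(3d^2-(d_j^\star)^2)$ changes sign once for
$d>0$, at $d_j^\star/\sqrt3$. So $h_j$ decreases from $0$ to
$-2\Kd(d_j^\star/\sqrt3)^3$ and then increases without bound.
\end{IEEEproof}

\subsection{Problem formulation}

The closed-loop systems of \cite{CJG} are
\begin{align}
\text{(\textbf{1D1B})}&& \dot p_1&=F_2, & \dot p_2&=-G_2,
\label{eq:1D1B}\\
\text{(\textbf{1D2B})}&& \dot p_1&=F_2+F_3, & \dot p_j&=-G_j,
\label{eq:1D2B}\\
\text{(\textbf{1B2D})}&& \dot p_1&=G_2+G_3, & \dot p_j&=-F_j,
\label{eq:1B2D}
\end{align}
with $j=2,3$. For three robots we assume throughout, as \cite{CJG} does,
that the desired shape is not collinear:
\begin{equation}\label{eq:nc}
g_2^\star\ne\pm g_3^\star .
\end{equation}
Let $\theta^\star$ be the angle from $g_2^\star$ to $g_3^\star$, and put
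$b=g_2+g_3$ and $b^\star=g_2^\star+g_3^\star$. Then
$0<\norm{b^\star}<2$.

The velocities depend only on the stacked link vector $z$, which therefore
obeys a smooth autonomous system, the \emph{link dynamics}. At a rest
point of this system all robots have the same velocity $w$. We speak of an
\emph{equilibrium configuration} if $w=0$ and of a \emph{moving
configuration} otherwise. Stability of a configuration always means
stability of this rest point. The desired shape is
\[
\mathcal S=\{p \mid z_j=d_j^\star g_j^\star\text{ for all }j\}.
\]

\subsection{Standard facts}

\begin{enumerate}
\item[(F1)] A rest point of a smooth system is locally exponentially
stable if its Jacobian is Hurwitz. It is unstable if the Jacobian has an
eigenvalue with positive real part \cite[Ch.~4]{Khalil}.

\item[(F2)] If $z(t)$ converges exponentially to the link vector of an
equilibrium configuration, then $p(t)$ converges exponentially to a
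translate of that configuration. Indeed, $\dot p$ is a smooth function of
$z$ that vanishes at the limit, so it decays exponentially.

\item[(F3)] A nonzero $a\in\mathbb R^2$ is a sum of two unit vectors in at
most one way, up to order. Indeed, both summands lie on the unit circles
about $0$ and $a$, which meet in at most two points.
\end{enumerate}

\section{THE (\textbf{1D1B}) ROBOT SETUP}\label{sec:1D1B}

There is one link, so we drop its index. Let $c=g^\top g^\star$. From
$\dot z=-F-G$, $\dot d=g^\top\dot z$ and $\dot g=Q\dot z/d$ we get
\begin{equation}\label{eq:polar}
\dot d=-\Kd ed-\Kb(1-c),\qquad \dot c=\frac{\Kb}{d}(1-c^2).
\end{equation}

\begin{theorem}[Almost global convergence]\label{thm:1D1B}
Consider \eqref{eq:1D1B} with $p_1(0)\neq p_2(0)$. If $g(0)\ne-g^\star$,
the robots never collide and $p(t)$ converges exponentially to a point of
$\mathcal S$. If $g(0)=-g^\star$, then $g(t)=-g^\star$ as long as the
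solution exists.
\end{theorem}

\begin{IEEEproof}
For $\rho=d(1+c)$, the bearing terms in \eqref{eq:polar} cancel:
\[
\dot\rho=-\Kd e\rho .
\]
So $\rho(0)=0$ implies $\rho\equiv0$, which is the second claim.

Let $\rho(0)>0$. By \eqref{eq:polar}, $c$ is nondecreasing and
$d\le D:=\max\{d(0),d^\star\}$. Hence
$2d\ge\rho\ge\rho(0)\exp(-\Kd D^2t)$, and the solution exists for all
$t\geq0$ without collision. Also
\[
\dot c\ge \Kb D^{-1}(1+c(0))\,(1-c),
\]
so $\norm{g-g^\star}^2=2(1-c)\to0$ exponentially. Finally,
$\sigma=\rho^{-2}$ satisfies the stable linear equation
\[
\dot\sigma=-2\Kd(d^\star)^2\sigma+2\Kd(1+c)^{-2},
\]
whose input converges exponentially. Thus $\sigma\to(2d^\star)^{-2}$ and
$d=\rho/(1+c)\to d^\star$ exponentially. Now apply (F2).
\end{IEEEproof}

By \eqref{eq:polar}, the rest points other than the desired link are given
by $g=-g^\star$ and $h(d)=-2\Kb$. They move with velocity $2\Kb g^\star$
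and exist exactly when $d^\star\ge\widehat d_2$. They are unstable,
because by Theorem~\ref{thm:1D1B} there are states arbitrarily close to
them that converge to the desired link.

\begin{remark}\label{rem:ray}
Theorem 1 of \cite{CJG} excludes only the moving configurations, and
Remark 1 there excludes nothing when $d^\star<\widehat d_2$. In fact the
whole ray $g=-g^\star$ must be excluded. On it, $\dot d=-h(d)-2\Kb$. If
$d^\star\ge\widehat d_2$, a solution starting beyond the largest root
converges to that root. If $d^\star<\widehat d_2$, the robots collide in
finite time. The ray has measure zero, so convergence is still almost
global.
\end{remark}

\section{THE (\textbf{1D2B}) ROBOT SETUP}\label{sec:1D2B}

\subsection{Equilibrium and moving configurations}

\begin{proposition}\label{prop:1D2B}
Under \eqref{eq:nc}, the equilibrium configurations of \eqref{eq:1D2B}
form the set $\mathcal S$. The moving configurations are given by
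\begin{equation}\label{eq:mov}
g_2=-g_3^\star,\quad g_3=-g_2^\star,\quad h_2(d_2)=h_3(d_3)=-\Kb,
\end{equation}
and have velocity $w=\Kb b^\star$.
\end{proposition}

\begin{IEEEproof}
The rest points are the solutions of
\[
w=-G_2=-G_3=h_2(d_2)g_2+h_3(d_3)g_3 .
\]
The equality $G_2=G_3$ reads $g_2-g_3=g_2^\star-g_3^\star$. By (F3),
either $(g_2,g_3)=(g_2^\star,g_3^\star)$ and $w=0$, or
$(g_2,g_3)=(-g_3^\star,-g_2^\star)$ and $w=-\Kb(g_2+g_3)$. In both cases
$g_2,g_3$ is a basis, and comparing coefficients gives $h_j(d_j)$.
\end{IEEEproof}

By Lemma~\ref{lem:cubic}, moving configurations exist exactly when
$d_2^\star,d_3^\star\ge\widehat d_1$.

\subsection{Local stability of the equilibrium formation}

We treat both three robot setups at once. Let $C_j$ and $L_j$ be the
derivatives of the control terms that the central and the outer robot use
on link $j$. Thus $(C_j,L_j)=(F_j',G_j')$ in \eqref{eq:1D2B}, and
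$(C_j,L_j)=(G_j',F_j')$ in \eqref{eq:1B2D}. The Jacobian $A$ of the link
dynamics acts on $v=(v_2,v_3)$ by
\begin{equation}\label{eq:lin}
(Av)_j=-L_jv_j-u,\qquad u=C_2v_2+C_3v_3 .
\end{equation}
Here $u$ is the first-order change in the velocity of \texttt{R1}.

\begin{lemma}\label{lem:key}
In either three robot setup, if $e_2=e_3=0$ and $g_2\ne\pm g_3$, then
every eigenvalue of $A$ is real and negative.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:der}, $\{C_j,L_j\}=\{y_jP_j,x_jQ_j\}$. Hence $C_jL_j=0$ and
$C_j+L_j$ is positive definite. The ranges of the positive semidefinite
matrices $C_2$ and $C_3$ are two distinct lines, so $C_2+C_3$ is positive
definite too.

Let $Av=\lambda v$ with $0\ne v\in\mathbb C^4$, that is,
$\lambda v_j=-L_jv_j-u$. Multiplying by $C_j$ and summing over $j$ gives
\[
\lambda u=-(C_2+C_3)u .
\]
If $u\ne0$, it follows that $\lambda<0$. If $u=0$, then $C_2v_2=-C_3v_3$
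is a multiple of each of two independent vectors, so it is zero. Then
$\lambda v_j=-(C_j+L_j)v_j$ for both $j$, and again $\lambda<0$.
\end{IEEEproof}

\begin{theorem}\label{thm:1D2B}
Consider \eqref{eq:1D2B} with $g_2^\star\ne\pm g_3^\star$ and any positive
gains and desired distances. The desired shape is locally exponentially
stable, and every trajectory that starts close enough to $\mathcal S$
converges to a point of $\mathcal S$.
\end{theorem}

\begin{IEEEproof}
On $\mathcal S$ we have $e_j=0$ and $g_j=g_j^\star$, so $A$ is Hurwitz by
Lemma~\ref{lem:key}. Apply (F1) and (F2).
\end{IEEEproof}

\subsection{Local stability of the moving formations}

At a configuration \eqref{eq:mov} we have $\Kd e_j=-x_j$. Put
\[
m_j=y_j-x_j=h_j'(d_j),\qquad \mu=m_2+m_3 .
\]
Then $C_j=m_jP_j-x_jQ_j$ and $C_j+L_j=m_jP_j$, so
\[
\lambda I-A=\begin{bmatrix}\lambda I+m_2P_2&C_3\\
C_2&\lambda I+m_3P_3\end{bmatrix}.
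\]
Schur's formula \cite[Ch.~II]{Gant} states that
$\det\left[\begin{smallmatrix}W&X\\Y&Z\end{smallmatrix}\right]
=\det(WZ-YX)$ for square blocks with $WY=YW$. It shows that the
characteristic polynomial $\chi$ of $A$ is the determinant of
\[
M=(\lambda I+m_2P_2)(\lambda I+m_3P_3)-C_2C_3 .
\]
The rotation $U_j=[\,g_j\ \ g_j^\perp\,]$ diagonalizes $\lambda I+m_jP_j$
to $\diag(\lambda+m_j,\lambda)$ and $C_j$ to $\diag(m_j,-x_j)$. By
\eqref{eq:mov}, $U_2^\top U_3$ is the rotation by $-\theta^\star$. So
$U_2^\top MU_3$ is the entrywise product of this rotation with
\[
\begin{bmatrix}
\lambda(\lambda+\mu)&\lambda^2+m_2\lambda+m_2x_3\\
\lambda^2+m_3\lambda+m_3x_2&\lambda^2-x_2x_3
\end{bmatrix}.
\]
With $\gamma=\cos^2\theta^\star\in[0,1)$, its determinant is
\begin{multline}\label{eq:chi}
\chi(\lambda)=\gamma\,\lambda(\lambda+\mu)(\lambda^2-x_2x_3)\\
+(1-\gamma)(\lambda^2+m_2\lambda+m_2x_3)(\lambda^2+m_3\lambda+m_3x_2).
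\end{multline}

\begin{lemma}\label{lem:moving}
Assume \eqref{eq:nc} and $d_2^\star,d_3^\star>\widehat d_1$. Take the
larger root for both distances in \eqref{eq:mov}, and put
\[
\alpha=m_2^2y_3+m_3^2y_2,\qquad \beta=m_2x_2y_3+m_3x_3y_2 .
\]
Then $A$ is Hurwitz if and only if $\cos^2\theta^\star<\Gamma$, where
\[
\Gamma=\frac{m_2m_3}{\alpha\beta}
\Bigl[(m_2y_3-m_3y_2)^2+m_2m_3\mu(x_2+x_3)\Bigr].
\]
In that case, which includes $g_2^\star\perp g_3^\star$, this moving
configuration is locally exponentially stable.
\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:cubic} gives $m_2,m_3>0$, so $\alpha,\beta,\Gamma>0$. Write
$\chi=\lambda^4+a_1\lambda^3+a_2\lambda^2+a_3\lambda+a_4$. By the
Routh--Hurwitz test \cite[Ch.~XV]{Gant}, $A$ is Hurwitz if and only if
$a_1$, $a_4$ and $a_1a_2-a_3$ are positive and
$(a_1a_2-a_3)a_3>a_1^2a_4$. Since $y_j=m_j+x_j$,
\begin{align*}
\alpha&=m_2m_3\mu+m_2^2x_3+m_3^2x_2,\\
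\beta&=m_2m_3(x_2+x_3)+\mu x_2x_3 .
\end{align*}
From \eqref{eq:chi} we read off $a_1=\mu$ and
\begin{align*}
a_2&=(1-\gamma)(m_2m_3+m_2x_3+m_3x_2)-\gamma x_2x_3,\\
a_3&=(1-\gamma)m_2m_3(x_2+x_3)-\gamma\mu x_2x_3,\\
a_4&=(1-\gamma)m_2m_3x_2x_3 .
\end{align*}
Hence $a_1a_2-a_3=(1-\gamma)\alpha$ and
$a_3=m_2m_3(x_2+x_3)-\gamma\beta$. The three positivity conditions hold,
and the last condition becomes
\[
\gamma\alpha\beta<m_2m_3\bigl[\alpha(x_2+x_3)-\mu^2x_2x_3\bigr].
\]
This is $\gamma<\Gamma$, because
\begin{multline*}
(m_2^2x_3+m_3^2x_2)(x_2+x_3)-\mu^2x_2x_3\\
=(m_2x_3-m_3x_2)^2=(m_2y_3-m_3y_2)^2 .
\end{multline*}
Stability follows from (F1).
\end{IEEEproof}

\begin{remark}\label{rem:factor}
The bound printed in \cite[Lemma 3]{CJG} is $\Gamma/(m_2m_3)$. This
appears to be a misprint, since the proof and the numerical example there
both agree with $\Gamma$. The printed bound is not a sufficient condition.
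Multiplying both gains by $\varepsilon>0$ only rescales time, but
multiplies that bound by $\varepsilon^{-2}$. For small $\varepsilon$ it
would therefore admit every angle, including the non-Hurwitz case in
Section~\ref{sec:num}.
\end{remark}

The other choices of roots in \eqref{eq:mov} are treated in the Appendix.

\section{THE (\textbf{1B2D}) ROBOT SETUP}\label{sec:1B2D}

\subsection{Equilibrium and moving configurations}

The flipped shape is
\[
\mathcal S^{\mathrm{flip}}
=\{p\mid z_2=d_2^\star g_3^\star,\ z_3=d_3^\star g_2^\star\}.
\]

\begin{proposition}\label{prop:1B2D}
Under \eqref{eq:nc}, the equilibrium configurations of \eqref{eq:1B2D}
form the set $\mathcal S\cup\mathcal S^{\mathrm{flip}}$. The moving
configurations are the collinear ones in which $g_2$ and $g_3$ are
multiples of $b^\star$ and, for $j=2,3$,
\begin{equation}\label{eq:s}
h_j(d_j)=\Kb s_j,\qquad s_j:=g_j^\top(b^\star-b).
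\end{equation}
At these configurations $s_j\ne0$.
\end{proposition}

\begin{IEEEproof}
The rest points are the solutions of
\[
-w=h_2(d_2)g_2=h_3(d_3)g_3=\Kb(b^\star-b).
\]
For $w=0$ this means $e_2=e_3=0$ and $b=b^\star$, and (F3) gives the two
shapes. For $w\neq0$ it makes $g_2$ and $g_3$, and hence $b^\star$,
multiples of $w$. The inner product with $g_j$ then gives \eqref{eq:s}
with $s_j\neq0$. Conversely, the stated conditions solve the equations,
and $w\neq0$ because $\norm b\in\{0,2\}$ differs from $\norm{b^\star}$.
\end{IEEEproof}

\subsection{Local stability of the equilibrium and moving formations}

\begin{theorem}\label{thm:1B2D}
Consider \eqref{eq:1B2D} with $g_2^\star\ne\pm g_3^\star$ and any positive
gains and desired distances. The desired and the flipped shape are both
locally exponentially stable. Every trajectory that starts close enough to
$\mathcal S$, or to $\mathcal S^{\mathrm{flip}}$, converges to a point of
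that set.
\end{theorem}

\begin{IEEEproof}
On both sets $e_2=e_3=0$ and $g_2\neq\pm g_3$, so $A$ is Hurwitz by
Lemma~\ref{lem:key}. Apply (F1) and (F2).
\end{IEEEproof}

\begin{theorem}\label{thm:col}
If $g_2^\star\ne\pm g_3^\star$, every moving configuration of
\eqref{eq:1B2D} is unstable.
\end{theorem}

\begin{IEEEproof}
Let $n$ be a unit normal to the line of the robots. By \eqref{eq:der} and
\eqref{eq:s}, $C_jn=x_jn$ and $L_jn=s_jx_jn$. So $A$ preserves the plane
of vectors $(\tau_2n,\tau_3n)$ and acts on $(\tau_2,\tau_3)$ as $-NX$,
where
\[
N=\begin{bmatrix}1+s_2&1\\1&1+s_3\end{bmatrix},\qquad X=\diag(x_2,x_3).
\]
Take $\xi=(1,-1)^\top$. Since $\norm b\in\{0,2\}$ and $\norm{b^\star}<2$,
\[
\xi^\top N\xi=s_2+s_3=b^\top b^\star-\norm b^2\le0 .
\]
If $N$ were positive semidefinite, this would force $N\xi=0$. But
$N\xi=(s_2,-s_3)^\top\ne0$. So the symmetric matrix $X^{1/2}NX^{1/2}$ has
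a negative eigenvalue. It is similar to $NX$, so $A$ has a positive
eigenvalue, and (F1) applies.
\end{IEEEproof}

\section{NUMERICAL EXAMPLE}\label{sec:num}

Let $d_2^\star=d_3^\star$ in Lemma~\ref{lem:moving}. Both links then have
the same values $d,x,y,m$, and $\Gamma=(m/y)^2$. The criterion becomes
\[
\lvert\cos\theta^\star\rvert<1-\frac{\Kb}{2\Kd d^3}.
\]
The example of \cite{CJG} has $\Kb/\Kd=4$ and $d_2^\star=d_3^\star=4$. The
largest root of $d^3-16d+4=0$ is $d\approx3.8686$, which gives
$\Gamma\approx0.9321$, the value reported there. The Jacobian at this
moving triangle is thus Hurwitz for $\theta^\star=45^\circ$. It is not
Hurwitz for $\theta^\star=15^\circ$, where
$\cos^2\theta^\star\approx0.9330$.

\section{CONCLUSIONS \& FUTURE WORK}\label{sec:concl}

In both three robot setups, the local stability of a non-collinear desired
shape comes from the relation $C_jL_j=0$, which decouples the linearized
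velocity of the central robot. The argument uses the fact that each outer
robot has a single link. It would be useful to know how much of this
decoupling survives on other bipartite graphs.

\appendix[The remaining moving formations of the (\textbf{1D2B}) setup]

By Lemma~\ref{lem:cubic}, the configurations \eqref{eq:mov} not covered by
Lemma~\ref{lem:moving} are those with $\min\{m_2,m_3\}\le0$. Formula
\eqref{eq:chi} is symmetric in the two links, so assume $m_2\le m_3$.
\begin{itemize}
\item If $m_2<0<m_3$, then $\chi(0)<0$, so $\chi$ has a positive root.
\item If $m_2<0$ and $m_3\le0$, the roots sum to $-\mu>0$, so one has
positive real part.
\item If $m_2=0$ and $\gamma>0$, the lowest term of $\chi$ is
$-\gamma m_3x_2x_3\lambda$ for $m_3>0$ and $-\gamma x_2x_3\lambda^2$ for
$m_3=0$. So $\chi$ is negative for small $\lambda>0$ and has a positive
root.
\end{itemize}
In these cases the configuration is unstable by (F1). The only other case
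is $m_2=\gamma=0$, where
$\chi=\lambda^2(\lambda^2+m_3\lambda+m_3x_2)$. Linearization is then
inconclusive, and, like \cite{CJG}, we make no claim about it.

\end{document}
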